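# The Price of a Changing Network in Decentralized Training

Claude

*Autonomous unpublished manuscript*

## Abstract

On a fixed network of diameter $D$, Lu and De Sa showed that decentralized non-convex training takes $\Theta\big(\frac{\Delta L\sigma^2}{nB\epsilon^4}+\frac{\Delta LD}{\epsilon^2}\big)$ rounds. We prove that this rate is unattainable when the network changes unpredictably, even if any message can still be flooded in $D$ rounds. With $\beta$-bit messages, large dimension $d$ and small $\epsilon$, the optimal complexity is

$$\Theta\left(\frac{\Delta L\sigma^2}{nB\epsilon^4}+\frac{\Delta LD}{\epsilon^2}\Big(1+\frac{\log n}{\log(\beta/d)}\Big)\right),$$

provided $\beta/d$ is at least polylogarithmic. The constants are universal, and the range of $\epsilon$ includes the crossover between the two terms. The lower bound holds for all randomized algorithms, with arbitrary coding of messages. The extra factor appears even on undirected graphs with identically distributed data. Its source is a new obstruction: workers who cannot foresee the graph count some samples many times, and undoing this takes many floods. We give a matching algorithm that works on every directed schedule.

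## 1 Introduction

Data-parallel training alternates between sampling gradients and aggregating them. Lu and De Sa [1] determined the cost of both on a fixed graph. About $\Delta L/\epsilon^2$ steps are needed, and each costs $\sigma^2/(nB\epsilon^2)$ rounds of sampling and $D$ rounds of communication. Their optimal algorithm, DeFacto, plans an exact aggregation in advance from the graph.

**Networks that change.** A main reason to decentralize is that no such plan may exist. Links fail, devices move, and peers are reassigned. Gossip tolerates these changes, but its speed depends on mixing. The natural counterpart of the diameter is the *flooding time*, the number of rounds in which every worker can reach every other.

**The limits of distance arguments.** The lower bounds for training on time-varying networks [3, 4] place parts of a hard function on distant workers. They therefore charge at most one flood per step. With unlimited messages one flood is also enough, since workers can forward all $n$ gradients. Practical messages, however, have roughly the size of one model. This leaves a basic question: *with model-size messages, can a changing network train as fast as a fixed one? If not, what is the optimal complexity?*

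The answer to the first question is no. Our contributions are as follows.

- In Section 4.1, we show that even a crude estimate of a Gaussian mean can require about $\log n/\log(\beta/d)$ floods. This holds for messages long enough to describe the whole topology.
- In Section 4.2, we prove our main result: training pays this cost at each of its $\Delta L/\epsilon^2$ steps. We make no gossip, linear-span or zero-respecting assumption.
- In Section 5, we match the bound up to a constant, including its dependence on the bandwidth. This determines when linear speedup begins.

**Table 1.** Communication rounds per unit of $\Delta L/\epsilon^2$. The sampling term is the same in every row, and $1-\lambda$ is the spectral gap.

| Source | Network | Algorithms covered by the lower bound | Rounds |
|---|---|---|---|
| [1] | fixed | zero-respecting | $\Theta(D)$ |
| [1, 2] | fixed | zero-respecting gossip | $\tilde\Theta(1/\sqrt{1-\lambda})$ |
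| [3] | time-varying | zero-respecting gossip | $\tilde\Theta(1/(1-\lambda))$ |
| Corollary 1 | time-varying, directed or undirected | all, with $\beta$-bit messages | $\Theta\big(D+D\frac{\log n}{\log(\beta/d)}\big)$ |

## 2 Related Work

**Decentralized training.** Yuan et al. [2] extend the gossip bound of [1] to a wide range of spectral gaps. Huang and Yuan [3] treat time-varying gossip, as do Kovalev et al. [4] for strongly convex losses. On time-varying directed graphs, push-sum [5] and the broadcast method of Liang, Song and Yuan [6] converge, but their guarantees can be exponential in $D$. Tyurin [7] studies fixed networks with limited bandwidth, with lower bounds for zero-respecting methods that sparsify coordinates.

**Aggregation in dynamic networks.** Our network model follows Kuhn, Lynch and Oshman [8]. The closest lower bounds are those of Kuhn and Oshman [9] and Chen et al. [10], who show that uncertainty about links makes sums hard. Their bounds concern scalar inputs and short messages. They say nothing once a message can describe the topology, which is the regime studied here. Our algorithm uses algebraic network coding [11], which Haeupler and Karger [12] applied to dissemination in dynamic networks. Sending residues in place of full values follows Moniqua [13].

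**Lower bounds in estimation and optimization.** Communication lower bounds for mean estimation [14, 15] use data processing or Fisher information. They do not apply when every worker may send its entire sample. Our information form combines the I-MMSE identity [16] with the projection step in Stam's proof of the entropy power inequality [17]. Passing from Fisher information to mutual information by the log-Sobolev inequality [18] is also a known device [19]. Our hard function builds on the randomly rotated chains of Carmon et al. [20] and Arjevani et al. [21].

## 3 Setting

There are $n\ge2$ workers, and worker $i$ has a differentiable loss $f_i:\mathbb R^d\to\mathbb R$. Their objective is $f=\frac1n\sum_i f_i$. We organize the assumptions by the three layers of [1]. Logarithms are natural, and $c,C$ denote positive constants that may change between lines.

### 3.1 Application Layer

**Function classes.** The class $\mathcal F$ is that of [1]: each $f_i$ is $L$-smooth and $f(0)-\inf f\le\Delta$. The larger class $\bar{\mathcal F}$, used in [7], requires $L$-smoothness only of $f$.

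**Oracle class.** A query of worker $i$ at $x$ returns an unbiased estimate of $\nabla f_i(x)$ with variance at most $\sigma^2$. Each query uses fresh independent randomness.

### 3.2 Protocol Layer

Workers have identifiers $1,\dots,n$, know all parameters, and may share random coins. In each round, every worker:

1. makes at most $B$ adaptive oracle queries;
2. broadcasts a string of $\beta$ bits;
3. receives the strings of its current in-neighbors.

Computation and memory are unrestricted.

### 3.3 Topology Layer

A *schedule* is a sequence of directed graphs, one per round, that the workers do not know in advance. It belongs to $\mathcal G_{n,D}$ if, in any $D$ consecutive rounds, every worker can reach every other along a path that uses at most one edge per round. The hard schedules below are undirected and fixed before the execution starts.

### 3.4 Complexity Measure

Let $T_\epsilon(\mathcal F)$ be the least $T$ for which some algorithm has worker 1 output, after $T$ rounds, a point with $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$. The guarantee must hold for all losses in $\mathcal F$, all oracles, and all schedules in $\mathcal G_{n,D}$. Define $T_\epsilon(\bar{\mathcal F})$ likewise. We abbreviate

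$$K=\frac{\Delta L}{\epsilon^2},\qquad S=\frac{\sigma^2}{nB\epsilon^2},\qquad \Lambda=1+\frac{\log n}{\log(\beta/d)}.$$

In this notation, the rate of [1] is $\Theta(K(S+D))$.

## 4 Lower Bound

We first bound the cost of one aggregation, and then show that training needs $\Omega(K)$ of them in sequence. All proofs are in the supplementary material.

### 4.1 Lower Bound for Mean Estimation

**Lemma 1.** *For every $\delta\in(0,1)$ there are $c,C>0$ with the following property. Let $D\ge9$, $\tau\ge1$, $Q\ge1$ and $\beta\ge d\ge C(n+\log Q)$, and suppose that*

$$h=\left\lfloor\frac{c\log n}{\log(\beta/d+\tau+\log n)}\right\rfloor\ge1 .$$

*There is a random sequence of $h(D-4)$ undirected graphs, called a block, such that:*

1. *Every concatenation of blocks belongs to $\mathcal G_{n,D}$.*
2. *Fix a round $t$ of the block and condition on the earlier graphs. At the start of round $t$, give worker $i$ the sample*
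$$X_i=\mu+\sqrt{n/\tau}\,\xi_i,$$
*where $\mu,\xi_1,\dots,\xi_n$ are independent $N(0,I_d)$ vectors. Let the workers run any algorithm until the block ends, each naming up to $Q$ vectors in the unit ball. With probability at least $4/5$, every named vector $y$ satisfies $\langle\mu,y\rangle<\delta\sqrt d$.*

The plain average of the samples estimates $\mu$ with relative error about $1/\sqrt\tau$. Yet after $h$ floods, no worker can find even a direction correlated with $\mu$.

**The obstruction.** Suppose several relays each hear a private group of sources and also one common group. A relay cannot tell which of its sources are common. If the relays forward sums, the noise of the common group is counted many times and hides the signal. We prove that no encoding avoids this. The workers can learn afterwards who was counted repeatedly, but their corrections must cross the network and meet a fresh instance of the same obstruction.

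### 4.2 Lower Bound for Training

**Theorem 1.** *There are universal constants $c,C$ and a polynomial $d_0$ in $n,B,D,K,\sigma/\epsilon$ such that, for $D\ge9$, $K\ge C$ and $\beta\ge d\ge d_0$,*

$$T_\epsilon(\mathcal F)\ \ge\ cK\left(S+D+D\,\frac{\log n}{\log(\beta/d+D/S+\log n)}\right),\tag{1}$$

$$T_\epsilon(\bar{\mathcal F})\ \ge\ cK\left(S+D+D\,\frac{\log n}{\log(\beta/d+\log n)}\right).\tag{2}$$

*The last term of (1) is read as zero if $\sigma=0$. Whenever the fraction in (1) exceeds $C$, the bound (1) holds even with $f_1=\dots=f_n$ and identically distributed oracles.*

**Dependency on the parameters.** Let $S$ be comparable to $D$. With polylogarithmically many bits per coordinate, each step costs $\Omega(\log n/\log\log n)$ floods. Reducing this to a constant requires $\beta\ge d\,n^{\Omega(1)}$.

**Comparison with earlier bounds.** The terms $KS$ and $KD$ agree with [1]. The last term exceeds the flooding time, so no distance argument can give it. It comes entirely from ignorance of the future: if the schedule is known, partial sums can be routed along a time-respecting tree in $O(D)$ rounds. The proof also applies when workers see their current neighbors before sending and send a different message to each.

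## 5 Hindsight: A Matching Algorithm

Workers cannot plan a routing, but they can find one after the fact. They first send generic linear combinations of their values. Once the history is known, they identify a small set of workers whose stored combinations jointly determine the sum. With $m$ symbols per message, this divides the number of workers holding a part of the sum by $m+1$.

Fix a prime field $\mathbb F$ and a table of matrices $C_{i,k}\in\mathbb F^{m\times2m}$ for $i,k\in[n]$. A *packet* has a name $(i,k)$, a label that is a subset of $[n]$, and a payload in $\mathbb F^m$. It also carries its *pedigree*, which lists itself and all its ancestors with their parents.

**Algorithm 1: Hindsight summation.** Worker $i$ starts with $z_i\in\mathbb F$. Set $H=[n]$, and repeat the following while $|H|>1$.

1. *Mix ($D$ rounds).* Worker $i$ creates packet $(i,0)$ with label $\{i\}\cap H$. Its payload is $(z_i,0,\dots,0)$ if $i\in H$, and zero otherwise. In each round the worker broadcasts its newest packet and processes the received packets one at a time. If a received label is not contained in that of its newest packet $(i,k-1)$, it stores both payloads and creates a child $(i,k)$ of the two packets. The child's label is the union of theirs, and its payload is $C_{i,k}$ times their stacked payloads.
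2. *Announce ($D$ rounds).* Worker 1 floods the pedigree of its newest packet.
3. *Re-share.* From this pedigree, all workers compute a set $H'$ of size at most $\lceil|H|/(m+1)\rceil$. Each $i\in H'$ forms a linear combination $z_i'$ of its stored symbols, so that $\sum_{H'}z_i'=\sum_Hz_i$. Replace $(H,z)$ by $(H',z')$.

Finally, the remaining member of $H$ floods its value. The rule for step 3 is given in Section A.3.

**Lemma 2.** *Let $m\ge1$ and $\log|\mathbb F|\ge Cn^2\log n$. There is a table for which Algorithm 1 gives every worker $\sum_iz_i$, on every schedule in $\mathcal G_{n,D}$. It takes at most $D(2\lceil\log_{m+1}n\rceil+1)$ rounds and uses messages of $O(m\log|\mathbb F|)$ bits.*

**Algorithm 2: Hindsight SGD.** Set $N=\lceil8K\rceil$, $\gamma=\epsilon/(6\sqrt d)$ and $x_0=0$. Let $M$ be the least power of two with $M\ge1152\,nN^2\sqrt d$. For $k=0,\dots,N-1$:

1. Worker $i$ averages $\max\{1,\lceil144\sigma^2/(n\epsilon^2)\rceil\}$ stochastic gradients at $x_k$. It rounds the result to the nearest point $\gamma q_i$ with $q_i\in\mathbb Z^d$.
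2. It writes the residues $q_i\bmod M$ as the digits of one integer in base $nM$. The workers add these integers using Algorithm 1 with $|\mathbb F|>(nM)^d$.
3. Let $q\in[-M/2,M/2)^d$ represent $\sum_iq_i\bmod M$, and put $v_k=\gamma q/n$. Set $x_{k+1}=x_k-\frac{\epsilon}{2L}v_k/\|v_k\|$, with no move if $v_k=0$.

The output is uniformly random among $x_0,\dots,x_{N-1}$.

**Theorem 2.** *If $K\ge1$, $d\ge n^2$ and $\beta\ge Cd\log^2(ndK)$, then*

$$T_\epsilon(\mathcal F)\le T_\epsilon(\bar{\mathcal F})\le CK(S+D\Lambda).$$

**Corollary 1.** *Under the hypotheses of Theorems 1 and 2, the optimal complexity is*

$$\Theta\left(\frac{\Delta L\sigma^2}{nB\epsilon^4}+\frac{\Delta LD}{\epsilon^2}\Big(1+\frac{\log n}{\log(\beta/d)}\Big)\right)$$

*for $\bar{\mathcal F}$ at every $\sigma\ge0$, and for $\mathcal F$ whenever $S\ge Dd/\beta$. In both classes, without any restriction on $\sigma$, the linear-speedup rate $O(KS)$ is attainable if and only if $S=\Omega(D\Lambda)$.*

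**Reading the result.** On a fixed graph, linear speedup begins at $S\asymp D$. On a changing graph it begins at $S\asymp D\Lambda$. Our lower bound uses undirected graphs and our upper bound allows directed ones, so one-way links cost only a constant factor in the worst case.

## 6 Conclusion

We showed that an unpredictable network is strictly harder to train on than a fixed network with the same flooding time, and we determined the gap as a function of bandwidth.

Three regimes are not settled. For individually smooth losses with very little noise, $S\ll Dd/\beta$, our bounds can differ by a factor of $\Lambda$. We do not obtain matching bounds below $d\log^2(ndK)$ bits per message, or in low dimension. Hindsight also uses large-integer arithmetic and stores up to $2n$ payloads per worker. Its role is to establish tightness, and we have not evaluated it experimentally.

---

# Supplementary Material

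## A Technical Proofs

### A.1 Proof of Lemma 1

Constants in this subsection may depend on $\delta$.

**Step 1: Information in a direction.** Let $\xi$ and $\xi'$ be independent standard Gaussian matrices of the same size, with $d$ columns, and put $Y_s=\sqrt s\,\xi+\xi'$. For finite-valued functions $V,W$ of $\xi$, and a vector $z$ indexed by the rows, define

$$\mathcal Q_{W|V}(z)=\frac12\int_0^\infty\mathbb E\left\|z^\top\big(\mathbb E[\xi\mid Y_s,V,W]-\mathbb E[\xi\mid Y_s,V]\big)\right\|^2ds .$$

We omit $V$ when it is constant.

**Lemma 3.**

*(a) $\mathcal Q_{W|V}$ is a positive semidefinite quadratic form whose trace is at most the entropy of $W$.*

*(b) $\mathcal Q_{(W,W')|V}=\mathcal Q_{W|V}+\mathcal Q_{W'|(V,W)}$. In particular, revealing more can only increase the form.*

*(c) If $\|z\|=1$, then $\mathbb E\|\mathbb E[z^\top\xi\mid W]\|^2\le2\mathcal Q_W(z)$.*

*Proof.* The I-MMSE identity [16] states that, for any input law with finite second moment,

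$$I(\xi;Y_a)=\frac12\int_0^a\mathbb E\|\xi-\mathbb E[\xi\mid Y_s]\|_F^2\,ds.$$

Apply it conditionally on $V$ and on $(V,W)$, and subtract. By Pythagoras, the trace of the integral truncated at $a$ is

$$I(\xi;Y_a\mid V)-I(\xi;Y_a\mid V,W)=I(W;Y_a\mid V).$$

This proves (a). Part (b) is the orthogonality of martingale increments.

For (c), put $\alpha=z^\top\xi$. The same computation for $\alpha$ gives

$$I(W;z^\top Y_a)=\frac12\int_0^a\mathbb E\big\|\mathbb E[\alpha\mid z^\top Y_s,W]-\mathbb E[\alpha\mid z^\top Y_s]\big\|^2ds\le\mathcal Q_W(z).$$

The inequality is Jensen's, since $\mathbb E[\alpha\mid Y_s]=\mathbb E[\alpha\mid z^\top Y_s]$. A law with mean $v$ has relative entropy at least $\|v\|^2/2$ from the standard Gaussian. Applying this to $z^\top Y_a/\sqrt{1+a}$ given $W$ yields

$$\frac a{1+a}\,\mathbb E\|\mathbb E[\alpha\mid W]\|^2\le2I(W;z^\top Y_a).$$

Let $a\to\infty$. ∎

**Step 2: The block.** Set $\omega=\lceil32\tau/\delta^2\rceil$ and $\ell=\lceil C_1\omega^3\log n\rceil$, with $C_1$ large. Let $q$ be the least power of two with $q\ge16\ell^6\beta/d$, and put

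$$p=q^2/4,\qquad g=\ell^2(\ell+1)p,\qquad N=\omega g^h.$$

Each of $\omega,\ell,g$ is at most $(\beta/d+\tau+\log n)^C$. For small enough $c$, we therefore have $h\le\log n$ and $5\ell^2N\le n/\omega$.

Form $N$ *clusters of level 0*, each with $\lfloor n/N\rfloor-4\ell^2$ *main workers*. The remaining workers are *helpers*. Their number lies between $4\ell^2N$ and $n/\omega$.

There will be $N/g^r$ clusters of level $r$, for $r\le h$. Assign distinct helpers to the following roles, which need at most $4\ell^2N$ workers in total:

- $\ell^2$ *carriers* for each cluster of level less than $h$;
- $\ell^2$ *relays* and one *announcer* for each cluster of positive level;
- one *hub*.

Each cluster of level $r\ge1$ has cells $C_k$ and $P_{k,j}$, for $k\in[\ell^2]$ and $j\in[\ell]$. Distribute all clusters of level $r-1$ uniformly at random among all cells of level $r$, with $p$ per cell. Do this independently for each $r$, and let $\Gamma$ denote all these assignments. A cluster of level $r$ consists of its $g$ children, their carriers, and its own relays and announcer.

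Within a cluster, the children in $P_{k,j}$ are *heard* by relay $k$ alone. The children in $C_k$ are heard by relays $1,\dots,k$.

The block has $h$ epochs of $D-4$ rounds each. In epoch $r$, call a helper *idle* if it belongs to no cluster of level $r$ or is an announcer of level $r$. The first five rounds of the epoch are as follows, and its other rounds have no edges.

1. Each cluster of level $r-1$ forms a clique with its carriers.
2. Relay $k$ of each cluster of level $r$ is joined to carrier $k$ of every child it hears.
3. The hub is joined to all relays of level $r$ and all idle helpers.
4. The hub is joined to all idle helpers.
5. Each cluster of level $r$ forms a clique.

Everyone reaches the hub in rounds 1–3, and the hub reaches everyone in rounds 4–5. Any $D$ consecutive rounds contain the five active rounds of some epoch. This proves part 1.

For part 2, let $r_0$ be the number of epochs whose second round precedes $t$. The graphs before $t$ depend only on the assignments up to level $r_0$. Fix those assignments and the algorithm's coins.

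For $r>r_0$, let $\Pi_r$ list the messages sent by relays in round 3 of epoch $r$. Let $\Pi$ collect these lists. Induction over the rounds gives three facts, for fixed helper samples:

- The message of a relay in epoch $r$ is determined by $\Pi_{<r}$, the earlier assignments, the set of children it hears, and their samples.
- A helper outside the current clusters knows only a function of the relay messages so far.
- A worker inside a cluster knows only a function of those messages, the assignments, and that cluster's samples.

If a relay of level $r_0$ speaks to the hub in round $t$, it has seen only its own sample. Its message is therefore already fixed.

**Step 3: A hidden direction close to the average.** In this step, also fix $\mu$ and the helper samples. Let $\xi$ be the matrix whose rows are the noises of the main workers. For fixed $\Gamma$, all messages are functions of $\xi$.

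Each message in $\Pi_{\le r}$ depends only on earlier messages and on the rows of one cluster of level $r$. The set of matrices producing a given transcript is thus a product over these clusters. We obtain the following property.

> **(P)** Given $\Pi_{\le r}$, the row blocks of the clusters of level $r$ are independent. They remain independent if we also condition on $Y_s$.

For a cluster $v$, let $\bar z_v$ be the indicator of its main workers, scaled to unit norm. Put $z_v=\bar z_v$ at level $r_0$. At higher levels, put $z_v=\sum_ub_uz_u$, where $u$ ranges over the children of $v$ and

$$b=\frac1{\sqrt g}\Big(\sum_{k,j}\mathbf 1_{P_{k,j}}-\ell\,\mathbf 1_{C_{\ell^2}}\Big).$$

Then $\|b\|^2=(\ell^3p+\ell^2p)/g=1$ and $\sum_ub_u/\sqrt g=1-1/\ell$. So $z_v$ is a unit vector with $\langle z_v,\bar z_v\rangle\ge(1-1/\ell)^h$, and

$$\|z_v-\bar z_v\|^2\le2h/\ell .\tag{3}$$

**Lemma 4.** *Let $v$ have level $r>r_0$, and let $W_v$ list its relays' messages. For any earlier assignments, averaging over the assignment at level $r$ gives*

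$$\mathbb E\,\mathcal Q_{W_v|\Pi_{<r}}(z_v)\le16\ell^5\beta/q\le d/\ell.$$

*Proof.* The vectors $z_u$ of level $r-1$ are orthonormal. We identify a coefficient vector $e$ with $\sum_ue_uz_u$, and write $\mathcal Q=\mathcal Q_{W_v|\Pi_{<r}}$. By (P), $\mathcal Q(e)$ does not depend on the coefficients outside $v$.

There are at least two clusters of level $r$. Let $C_0$ and $O$ denote two cells of another one, and set

$$e_{k,j}=\mathbf 1_{P_{k,j}}+\mathbf 1_{C_{k-1}}-\mathbf 1_{C_k}-\mathbf 1_O .$$

The sum of these $\ell^3$ vectors telescopes and equals $\sqrt g\,b$ on the children of $v$. Hence

$$\mathcal Q(b)\le\frac{\ell^3}g\sum_{k,j}\mathcal Q(e_{k,j}).\tag{4}$$

Fix $k,j$, and condition on the contents of all cells except the four in $e_{k,j}$. The remaining $4p=q^2$ clusters are partitioned uniformly among these four cells.

We can generate this partition as follows. Let $G=\mathbb F_2^{\log_2q}$, and label the clusters by a uniformly random bijection with pairs $(x,y)\in G\times G$. Draw $a,a'$ independently and uniformly from $G\setminus\{0\}$. Place $(x,y)$ according to this table:

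| | $a'\cdot y=0$ | $a'\cdot y=1$ |
|---|---|---|
| $a\cdot x=0$ | $C_k$ | $P_{k,j}$ |
| $a\cdot x=1$ | $C_{k-1}$ | $O$ |

Now fix the bijection. The set heard by relay $k$ of $v$ depends only on $a$. The sets heard by its relays $1,\dots,k-1$ depend only on $a'$. The sets heard by its other relays are fixed.

Consequently, a single list $W^*$ of at most $\ell^2q$ messages, each a function of $\xi$, contains $W_v$ for every pair $(a,a')$. By Lemma 3, the form $\mathcal Q^*=\mathcal Q_{W^*|\Pi_{<r}}$ dominates $\mathcal Q$ for every pair, and its trace is at most $\ell^2q\beta$.

On the other hand, $e_{k,j}(x,y)=-(-1)^{a\cdot x+a'\cdot y}$. As $(a,a')$ varies, these are $(q-1)^2$ orthogonal vectors of squared norm $q^2$. Therefore

$$\mathbb E_{a,a'}\mathcal Q(e_{k,j})\le\frac{q^2}{(q-1)^2}\operatorname{tr}\mathcal Q^*\le4\ell^2q\beta .$$

Substitute this in (4) and use $g\ge\ell^3q^2/4$. ∎

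Next we add up the levels. Distinct clusters of level $r-1$ have zero conditional covariance given $Y_s$, and also given $(Y_s,\Pi_{<r})$. By the law of total covariance, $\mathcal Q_{\Pi_{<r}}$ has no cross terms between them. By (P), the messages of other clusters in epoch $r$ do not change the conditional law of the rows of $v$. Lemma 3(b) now gives

$$\mathcal Q_{\Pi_{\le r}}(z_v)=\sum_ub_u^2\,\mathcal Q_{\Pi_{<r}}(z_u)+\mathcal Q_{W_v|\Pi_{<r}}(z_v).$$

The weights $b_u^2$ sum to one and are independent of the earlier assignments. By Lemma 4 and induction, $\mathbb E_\Gamma\mathcal Q_\Pi(z_v)\le hd/\ell$ for each cluster $v$ of level $h$. Lemma 3(c) and (3) then give

$$\mathbb E\big\|\mathbb E[\bar z_v^\top\xi\mid\Pi,\Gamma]\big\|^2\le2\cdot\frac{2hd}\ell+2\cdot\frac{2hd}\ell=\frac{8hd}\ell.\tag{5}$$

This holds for every value of $\mu$ and of the helper samples.

**Step 4: No worker finds the mean.** Fix one of the $\omega$ clusters $v$ of level $h$. Let $Z_v$ consist of its samples and all helper samples. Differentiating the Gaussian density gives

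$$\nabla_\mu\log\Pr(\Pi\mid\mu,Z_v,\Gamma)=\sqrt{\tau/n}\sum_{\text{main }i\notin v}\mathbb E[\xi_i\mid\Pi,\mu,Z_v,\Gamma].$$

By (P), the main samples of $v$ can be dropped from this conditioning. Each cluster has at most $n/\omega$ main workers. By Cauchy–Schwarz and (5), the expected squared norm of the gradient is at most $8\tau\omega hd/\ell$.

Given $(Z_v,\Gamma)$, the vector $\mu$ is Gaussian with covariance at most $I$. For such a law, the log-Sobolev inequality [18] states that $\operatorname{Ent}(\phi)\le\frac12\mathbb E[\|\nabla\phi\|^2/\phi]$. Apply it to the likelihood of each transcript and sum. This gives

$$I(\mu;\Pi\mid Z_v,\Gamma)\le\frac{4\tau\omega hd}\ell\le\frac{4d}{C_1\omega}.\tag{6}$$

We also need a tail bound. Suppose $Z$ consists of Gaussian observations of $\mu$ whose inverse variances sum to at most $\delta^2/16$. Suppose $nQ$ vectors $y$ in the unit ball are conditionally independent of $\mu$ given $Z$. Then

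$$\Pr\big(\text{some }y\text{ has }\langle\mu,y\rangle\ge\delta\sqrt d\big)\le e^{-d/2}+nQe^{-\delta^2d/8}\le e^{-\delta^2d/16}.\tag{7}$$

The first term bounds the probability that $\|\mathbb E[\mu\mid Z]\|\ge\delta\sqrt d/2$. The second is a union bound for the Gaussian residual $\mu-\mathbb E[\mu\mid Z]$.

The inverse variances in $Z_v$ sum to at most $2\tau/\omega\le\delta^2/16$. The vectors named by workers in $v$, and by helpers outside all clusters, are functions of $(Z_v,\Pi,\Gamma)$. Let $E_v$ be the event that one of them has $\langle\mu,y\rangle\ge\delta\sqrt d$.

Under the law that makes $\mu$ and $\Pi$ conditionally independent given $(Z_v,\Gamma)$, the event $E_v$ obeys (7). The relative entropy of the true law from this law is the left side of (6). Data processing for the indicator of $E_v$ gives

$$\Pr(E_v)\le\frac{4d/(C_1\omega)+\log2}{\delta^2d/16}.$$

Sum over the $\omega\le n$ clusters. For large $C_1$ and $d\ge Cn$, the total is at most $1/5$. ∎

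### A.2 Proof of Theorem 1

It suffices to prove each term separately.

**Step 1: The sampling term.** Arjevani et al. [21, Theorem 3] show that, for $K\ge C$, every randomized algorithm needs $c\Delta L\sigma^2/\epsilon^4$ stochastic gradient queries in the worst case to find a point with $\mathbb E\|\nabla f\|\le\epsilon$. Their dimension is polynomial in $K$ and $\sigma/\epsilon$. Give their function and oracle to all workers, padding with unused coordinates. Since $T$ rounds allow $nBT$ queries, we get $T\ge cKS$.

**Step 2: The hard function.** We use a chain that alternates between *locks* $u_k$ and *keys* $w_k$. A lock reveals the next key only to a query that has constant correlation with it. This keeps the constant $\delta$ in Lemma 1 independent of the length of the chain.

Let $d'=\lfloor d/2\rfloor$ and $x=(y,z)\in\mathbb R^{d'}\times\mathbb R^{d'}$, ignoring any leftover coordinate. Let $J=\lfloor cK\rfloor\ge4$. Take orthonormal $w_1,\dots,w_J\in\mathbb R^{d'}$ and a matrix $U=(u_1,\dots,u_J)\in\mathbb R^{d'\times J}$.

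Fix smooth nondecreasing functions $\Phi$ and $\Psi$ such that:

- $\Phi$ vanishes on $(-\infty,-3/2]$, has slope 2 on $[-1,1]$, and is constant on $[3/2,\infty)$;
- $\Psi$ vanishes on $(-\infty,1]$ and equals 1 on $[2,\infty)$.

Put $\lambda_*=10+\sup\Psi'\cdot\sup\Phi$ and $\varrho=2\lambda_*+1$. Let $\rho$ be a smooth, radial, 1-Lipschitz map that is the identity on the ball of radius $\varrho$ and has norm at most $2\varrho$. We use the same nondecreasing radial profile in every dimension, so its second derivative is bounded by a constant. Define

$$y_k=\langle w_k,y\rangle,\qquad z_k=\langle u_k,\rho(z)\rangle,\qquad\theta_k=\Psi(y_{k-1})(1-\Psi(y_k)),$$

with $y_0=2$ and $y_{J+1}=0$. For a matrix of *hints* $A=(a_1,\dots,a_J)$, set

$$H_A=\sum_{k=1}^J\big[C_2\Phi(y_k-2)+\Psi(y_{k+1})\Phi(y_k)\big]+\sum_{k=1}^J\rho(\theta)_k\big[10\langle a_k,\rho(z)\rangle+\Psi(z_k)\Phi(y_k)\big],$$

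$$F_A(x)=\tfrac12\|x\|^2-\big(1-\Psi(\|y\|/R)\big)H_A,\qquad R=C_3\sqrt J .$$

Note that $F_A$ is affine in $A$. The objective is $F=F_U$.

**Lemma 5.** *For suitable constants $C_2,C_3$, the following hold whenever the singular values of $U$ lie in $[1/2,2]$.*

*(a) If $\|A\|=O(1)$, then $F_A$ is $O(1)$-smooth. Also $F(0)-\inf F=O(J)$.*

*(b) If $\|y\|\ge R$ or $y_J<1$, then $\|\nabla F(x)\|\ge1$.*

*Proof.* The first sum in $H_A$ couples only adjacent $y_k$. It has value $O(J)$, gradient $O(\sqrt J)$ and Hessian $O(1)$.

The second sum is the inner product of $\rho(\theta)$ with the vector of brackets. Both vectors have norm $O(1)$, because $\Psi(z_k)\le|z_k|\sup\Psi'$ and $\|U^\top\rho(z)\|\le4\varrho$. Both have bounded first and second derivatives, since they are built from $\rho$, bounded linear maps, and maps that act on single or adjacent coordinates.

So $H_A$ has value $O(J)$, gradient $O(\sqrt J)$ and Hessian $O(1)$. The cutoff has first and second derivatives $O(1/R)$ and $O(1/R^2)$. This proves (a). It also gives $\|\nabla_yF\|\ge R-O(\sqrt J+J/R)\ge1$ when $\|y\|\ge R$, if $C_3$ is large in terms of $C_2$.

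Now suppose that $\|y\|<R$, $y_J<1$ and $\|\nabla F\|<1$. Write $\partial_k=\partial H_U/\partial y_k$. Then

$$|y_k-\partial_k|<1\quad\text{for all }k.\tag{8}$$

Every contribution to $\partial_k$ is nonnegative, except possibly the one through $\theta$. That contribution vanishes unless $1<y_k<2$, and is bounded independently of $C_2$. Choose $C_2$ so that $\partial_k\ge3$ when $y_k\in[1,2]$. Then (8) forces each $y_k$ into $(-1,1)$ or $(2,\infty)$.

If $|y_k|<1$ and $y_{k+1}>2$, then $\partial_k\ge2$, contradicting (8). Hence there is an index $k$ with $y_l>2$ for $1\le l<k$ and $|y_l|<1$ for $l\ge k$. In particular, $\theta$ is the $k$-th unit vector, and

$$\nabla_zF=z-\lambda\,\nabla\rho(z)^\top u_k\qquad\text{for some }\lambda\in[10,\lambda_*].$$

This gives $\|z\|<\varrho$, so $\rho$ is the identity near $z$ and $\|z-\lambda u_k\|<1$. Thus $z_k\ge\|u_k\|(10\|u_k\|-1)\ge2$. But then $\partial_k\ge\Psi(z_k)\Phi'(y_k)=2$, again contradicting (8). ∎

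Let $F_A^{(k)}$ be obtained from $F_A$ by replacing $y_l$ and $z_l$ with zero for all $l\ge k$. It depends only on $w_{<k}$, $u_{<k}$ and $a_{\le k}$. The supports of $\Phi$ and $\Psi$ show that

$$F_A=F_A^{(k)}\text{ near }x,\quad\text{if }\|y\|>2R,\ \text{ or if }z_k<1\text{ and }y_l<\tfrac12\text{ for all }l\ge k.\tag{9}$$

**Step 3: Three ways to distribute the hints.** Draw the keys as a uniformly random orthonormal frame. Let $G,Z,Z_1,\dots,Z_n$ be independent $d'\times J$ matrices with $N(0,1/d')$ entries. In each instance, the oracle returns $\nabla F_A(x)$ and the schedule is a concatenation of independent blocks. Let $T_0$ be the block length, and put $\delta=1/(4\varrho)$.

*Instance I, for the term $KD$.* Let $U=G$ and $\nu=4/\delta$. Give $\lceil n/2\rceil$ workers $A=U-\nu Z$. Give the others $A=U+\nu Z\lceil n/2\rceil/\lfloor n/2\rfloor$. Their losses $F_A$ average to $F$. A block consists of $D-1$ empty graphs followed by the complete graph.

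*Instance II, for the last term of (1).* Let $U=G$, and give every worker the loss $F$. Each query uses $A=U+\nu Z$ with a fresh $Z$, where $\nu=c\sigma/\epsilon$. This oracle is unbiased, and its error is

$$-10\nu\,\nabla\Big\langle Z\big[(1-\Psi(\|y\|/R))\rho(\theta)\big],\ \rho(z)\Big\rangle.$$

The bracketed vector and $\rho(z)$ are bounded and have bounded derivatives. The variance is therefore $O(\nu^2(1+J/d'))=O(\nu^2)$. Use the blocks of Lemma 1 in dimension $d'$, with

$$\tau=1+\frac{nBD\log n}{\nu^2}=O\Big(1+\frac DS\log n\Big).$$

*Instance III, for the last term of (2).* Let $\tau=64\varrho^2$. Give worker $i$ the loss $F_{A_i}$, where $A_i=G+\sqrt{n/\tau}\,Z_i$, and set $U=\frac1n\sum_iA_i$. Use the blocks of Lemma 1 in dimension $d'$.

If $h=0$ in Instance II or III, the corresponding term is $O(KD)$ and Instance I covers it. So assume $h\ge1$.

Call a draw *valid* if the singular values of $U$ lie in $[1/2,2]$ and, in Instance I, $\|Z\|\le2$. By the standard bounds on Gaussian singular values, a draw is valid with probability at least $0.99$ when $d'\ge CJ$.

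**Step 4: Most locks last a whole block.** Consider an algorithm that stops after $T<\lfloor J/4\rfloor T_0$ rounds. Treat its output as one more query, and order all queries in time.

Define an *ideal run* with a counter $k$, initially 1. Before answering a query, increase $k$ as long as $k\le J$ and the query has $z_k\ge1$. Stop if $k=J+1$. Otherwise, answer with $\nabla F_A^{(k)}$. *Stage $k$* is the period in which the counter equals $k$. Call it *short* if it starts and ends in the same block.

We claim that each stage is short with probability at most $1/4$. Condition on the keys, on the first $k-1$ columns of all matrices, and on the history up to the start of stage $k$. That history is independent of the $k$-th columns, and it involves no graph from the current round onward.

Let $\mu$ be $\sqrt{d'}$ times the $k$-th column of $G$. For the rest of the block, the workers can simulate the answers $\nabla F_A^{(k)}$ from their own hints $a_k$. Let them name $\rho(z)/(2\varrho)$ for each query, so that $Q\le BT_0+1$.

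- In Instance I, all queries of the block precede its only exchange of messages. Each worker has one observation of $\mu$, with inverse variance at most $\delta^2/16$. Apply (7) to each of the two groups.
- In Instance II, each worker uses at most $BD\log n$ observations of $\mu$ with variance $\nu^2$. Their mean is a sufficient statistic and has variance at least $n/\tau$. They can thus be simulated from the sample $X_i$ of Lemma 1 and private noise.
- In Instance III, the hint of worker $i$ is $X_i/\sqrt{d'}$. Moreover, $\|u_k-\mu/\sqrt{d'}\|\le1/(4\varrho)$ except with probability $e^{-d'/2}$.

Outside that exceptional event, a query with $z_k\ge1$ names a vector whose inner product with $\mu$ is at least $\delta\sqrt{d'}$. The claim follows from (7) and Lemma 1.

If all $J$ stages end, at most $J/4$ of them cross a block boundary, so at least $3J/4$ are short. By Markov's inequality, this has probability at most $1/3$.

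**Step 5: Returning to the real run.** Fix a query of the ideal run and an index $l$. Whether the query is answered with counter at most $l$ does not depend on $w_l,\dots,w_J$. On that event, the query does not depend on them either.

Given $w_{<l}$, the key $w_l$ is uniform on the unit sphere of a subspace of dimension at least $d'-J$. The spherical cap bound shows that this event occurs together with $\|y\|\le2R$ and $y_l\ge1/2$ with probability at most

$$\exp\Big(-\frac{d'-J}{32R^2}\Big).$$

There are at most $J(nBT+1)$ pairs of a query and an index. For a suitable polynomial $d_0$, the total probability is at most $0.01$. Outside these events, (9) shows that the real and ideal runs agree until the ideal run stops.

So with probability at least $2/3-0.02>1/2$, the draw is valid and the real output has $\|y\|>2R$ or $y_J<1/2$. By Lemma 5(b) and averaging, some fixed valid draw and fixed schedule give $\mathbb E\|\nabla F(\hat x)\|\ge1/2$.

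Finally, replace each $F_A$ by $4\epsilon\zeta F_A(\cdot/\zeta)$, where $\zeta=C\epsilon/L$. With suitable constants, the smoothness is at most $L$, the initial gap is $O(\epsilon^2J/L)\le\Delta$, and the variance in Instance II is $O(\epsilon^2\nu^2)\le\sigma^2$. Instances I and II lie in $\mathcal F$, and Instance III lies in $\bar{\mathcal F}$. The expected gradient norm at the output is at least $2\epsilon$.

Hence at least $\lfloor J/4\rfloor T_0$ rounds are needed. Substituting $T_0=D$ and $T_0=h(D-4)$ proves (1) and (2). Step 1 and Instance II use identical losses and identically distributed oracles, which proves the last assertion. ∎

### A.3 Proof of Lemma 2

A worker's label grows whenever it creates a packet with parents. There are therefore at most $n^2$ such packets in a phase, and we call them *gates*. A pedigree takes $O(n^2\log n)$ bits, which gives the stated message size. Labels spread along every time-respecting path, so after $D$ rounds the newest packet of worker 1 has label $H$. Call this packet the root.

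**Routing after the fact.** For each other packet in the root's pedigree, choose one of its children in the pedigree by a fixed rule. This gives a tree directed toward the root.

For each $i\in H$, place a token in the first slot of packet $(i,0)$ and pass it to that packet's child in the tree. Process the gates in topological order:

- A non-root gate that receives at most $m$ tokens places them in distinct output slots and passes them on.
- A non-root gate that receives more than $m$ tokens keeps them.
- The root keeps all tokens it receives.

Each parent passes at most $m$ tokens, so every token ends in its own input slot of some gate. Every non-root gate that keeps tokens has at least $m+1$ of them. Hence at most $\lceil|H|/(m+1)\rceil$ gates keep tokens. Let $H'$ be the set of their owners.

**Decoding.** Let $y$ list the symbols actually stored in the tokens' final slots. Then $y=Ez$, where $z=(z_i)_{i\in H}$ and the square matrix $E$ is determined by $H$, the pedigree and the table.

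As a polynomial in the table entries, $\det E$ has degree at most $n^3$. It is not the zero polynomial: if each $C_{i,k}$ is the 0/1 matrix that follows the token routing, then $E$ is the identity.

There are $e^{O(n^2\log n)}$ possible pairs of a set $H$ and a pedigree. By the Schwartz–Zippel lemma, a uniformly random table makes one of the corresponding determinants vanish with probability at most $n^3e^{O(n^2\log n)}/|\mathbb F|<1$. Fix a table for which none vanishes.

Now $\sum_Hz_i=\mathbf 1^\top E^{-1}y$, and every worker can compute $\mathbf 1^\top E^{-1}$. Let $z_i'$ be the part of this sum that involves the symbols stored by worker $i$. This implements step 3 of Algorithm 1. After $\lceil\log_{m+1}n\rceil$ phases, one holder remains. ∎

### A.4 Proof of Theorem 2

**Rounds.** Put $b=\log(ndK)$. Since $d\ge n^2$, Bertrand's postulate gives a prime field that meets the requirements of Lemma 2 and Algorithm 2 with $\log|\mathbb F|=O(db)$.

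We may thus take $m=\lfloor\beta/(C_4db)\rfloor$ for a constant $C_4$. The assumption on $\beta$ gives $m\ge1$ and $m+1\ge\sqrt{\beta/d}$, so each summation takes $O(D\Lambda)$ rounds. Sampling takes $O(S+1)$ rounds per step. The total is $O(K(S+D\Lambda))$.

**Accuracy of a step.** Addition in base $nM$ creates no carries, so the workers recover $\sum_iq_i\bmod M$ exactly. Let $\bar g=\frac\gamma n\sum_iq_i$. Sampling and rounding each contribute at most $\epsilon/12$ in root mean square, so

$$\big(\mathbb E\|\bar g-\nabla f(x_k)\|^2\big)^{1/2}\le\epsilon/6 .$$

Smoothness gives $\|\nabla f(x_k)\|\le\sqrt{2L\Delta}+N\epsilon/2\le N\epsilon$. Hence $\mathbb E\|\bar g\|^2\le4N^2\epsilon^2$.

Let $a=\gamma M/(2n)\ge96N^2\epsilon$. We have $v_k=\bar g$ whenever $\|\bar g\|<a$, and $\|v_k\|\le\|\bar g\|$ always. Therefore

$$\mathbb E\|v_k-\bar g\|\le\frac{2\,\mathbb E\|\bar g\|^2}a\le\frac\epsilon{12}.$$

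The error $e_k=v_k-\nabla f(x_k)$ thus satisfies $\mathbb E\|e_k\|\le\epsilon/4$.

**Descent.** Smoothness of $f$ gives, also when $v_k=0$,

$$f(x_{k+1})\le f(x_k)-\frac\epsilon{2L}\big(\|\nabla f(x_k)\|-2\|e_k\|\big)+\frac{\epsilon^2}{8L}.$$

Summing over $k$ yields

$$\frac1N\sum_{k<N}\mathbb E\|\nabla f(x_k)\|\le\frac{2L\Delta}{\epsilon N}+\frac\epsilon2+\frac\epsilon4\le\epsilon .\qquad∎$$

### A.5 Proof of Corollary 1

The assumption on $\beta$ gives $\beta/d\ge1+\log n\ge\Lambda$. So the denominator in (2) is $O(\log(\beta/d))$. The same holds in (1) when $D/S\le\beta/d$. In these cases both bounds match Theorem 2.

If $S=\Omega(D\Lambda)$, Theorem 2 gives the rate $O(KS)$. Conversely, suppose the complexity in either class is at most $AKS$. If $S\ge Dd/\beta$, the first part gives $D\Lambda=O(AS)$. Otherwise, the term $KD$ in Theorem 1 gives $D/S=O(A)$. Since $\Lambda\le\beta/d<D/S$, we obtain $D\Lambda=O(A^2S)$. ∎
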